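# One Tail Bound Suffices: A Short Analysis of CountSketch++ on Zipfian Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

CountSketch++ estimates frequencies in a data stream by combining a CountSketch with a filter that rounds rare elements down to zero. Schmierer and Bercea recently bounded its expected weighted error on Zipfian streams by $\mathcal O\big(\frac{N}{\log^2 n}\cdot\frac{\log B}{B}\big)$ for space $B\ge\log n$. Their proof treats three frequency ranges and imports two estimates from an earlier analysis of CountSketch. We give a self-contained proof of about one page, using only Chebyshev's inequality, union bounds and one elementary integral. It needs only pairwise independent hash functions. It also covers every $B\ge\log n$, whereas one step of the earlier proof is justified only for polylogarithmic $B$.

## 1 Introduction

A streaming algorithm sees $N$ elements from $[n]=\{1,\dots,n\}$ and must estimate how often each one occurred, using $B$ words of memory. Real streams are often skewed, and the usual model for this is Zipf's law, under which the $i$-th largest frequency is proportional to $1/i$.

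Hsu et al. [6] proposed to exploit this skew with an oracle that predicts the heavy hitters. Aamand et al. [2] then introduced CountSketch++ (CS++), which can run with or without an oracle. Schmierer and Bercea [8] sharpened the error bound for the version without one, and concluded that a factor of $\mathcal O(\log B)$ in space compensates for perfect predictions. Their sharpened bound is the subject of this paper.

**Our contributions.**

- We prove the bound of [8] from first principles. A single tail bound, proved in a few lines, replaces both estimates that [8] takes from [2] and controls every table of CS++.
- We close a gap in the earlier argument for large space budgets, such as $B=\sqrt n$.
- We weaken the requirement on the hash functions from full to pairwise independence.

**Paper outline.** Section 2 fixes the model and the algorithm, and Section 3 describes earlier proofs and the ideas we borrow. Section 4 states the results, and Section 5 concludes. Complete proofs are in Appendices A and B.

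## 2 Preliminaries

**Notation.** We write $\log$ for the binary logarithm and $H_m=\sum_{j\le m}1/j\le 1+\ln m$. The indicator of an event $E$ is $[E]$. The median of an even number of values may be any point between the two middle ones.

**Estimation error.** If element $i$ has frequency $f_i$ and estimate $\hat f_i$, then, as in [2, 6, 8],

$$\textit{Weighted Error}=\frac1N\sum_{i\in[n]}f_i\,|\hat f_i-f_i|.$$

**Zipfian distribution.** Throughout, $f_i=A/i$, where $A=N/H_n=\Theta(N/\log n)$.

**CountSketch.** A row of width $m$ uses random functions $h:[n]\to[m]$ and $s:[n]\to\{-1,1\}$, and estimates $f_i$ by

$$s(i)\sum_{j\in[n]}[h(j)=h(i)]\,s(j)f_j .$$

A $3\times m$ table returns the median of three rows [4]. All hash and sign functions are drawn independently of one another. Each needs only to have uniform, pairwise independent values.

**CountSketch++.** The algorithm [2, 8] feeds the stream to $T=\Theta(\log\log n)$ small tables of size $3\times w$, with $T\ge2$, and to one big table of size $3\times W$. Its widths and threshold are

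$$w=\Big\lfloor\frac{B}{6T}\Big\rfloor,\qquad W=\Big\lfloor\frac B6\Big\rfloor,\qquad \tau=\frac{CA}{w}=\Theta\Big(\frac{A\log\log n}{B}\Big).$$

The tables are nonempty when $B\ge 6T$, which follows from $B\ge\log n$ for large $n$. Let $\tilde f_i$ be the median of the estimates from the small tables, and let $Y_i$ be the estimate from the big table. The output is

$$\hat f_i=[\tilde f_i\ge\tau]\cdot Y_i .$$

The constant $C$ is left unspecified in the descriptions in [2, 8]. We allow every sufficiently large constant, namely any $C\ge16$ with

$$(C/16)^T\ge\log n. \tag{1}$$

For the choice $T=\lceil\log\log n\rceil$ of [8], every $C\ge32$ qualifies. In general, if $T\ge c\log\log n$, every $C\ge16\cdot2^{1/c}$ does.

## 3 Related work

CountSketch is due to Charikar, Chen and Farach-Colton [4]. Aamand, Indyk and Vakilian [3] analyzed it on Zipfian data; see also [2]. For a $3\times m$ table with $A=1$ and fully random hashing, they bound the probability of an error of at least $t\ge3/m$ by $\mathcal O\big((\log(tm)/(tm))^2\big)$, and the expected error by $\mathcal O(1/m)$. Their argument compares the heavy elements with CountMin, optimizes a union bound over sets of colliding elements, and applies Bennett's inequality to the light elements.

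**Analyses of CS++.** Table 1 lists the known bounds. The proof in [8] takes both of the estimates above as given and then treats heavy, intermediate and rare elements in turn. Aamand et al. [1] analyze Misra–Gries in the same error model, but their bounds concern a different algorithm.

*Table 1: Expected weighted error of CS++ without predictions, in units of $N/(B\log^2n)$.*

| Analysis | Error | Hash functions |
|---|---|---|
| Aamand et al. [2] | $\mathcal O(\log B+\mathrm{poly}(\log\log n))$ | fully random |
| Schmierer and Bercea [8] | $\mathcal O(\log B)$ | fully random, through [2] |
| Theorem 4.1 | $\mathcal O(\log B)$ | pairwise independent |

**Borrowed ideas.** Our tools are standard.

- Handling heavy elements by a union bound and light elements by their variance goes back to [4].
- Placing the cut at the deviation under study is the truncation used to prove the weak law of large numbers [5, Section 2.2]. A cut that depends on the deviation also appears in [3].
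- The fact that a median of three squares a tail probability is used in [3] and developed by Larsen, Pagh and Tětek [7]. Their $\ell_1$ bound would lose a factor of $\log n$ here.
- We split the error according to the decision of the filter as in [8], and test heavy elements at a deviation proportional to their frequency as in [2].

The simplification comes from combining these tools so that one capped sum, $\sum_j\min(f_j,t)^2$, bounds both the noise in a row and the total cost of answering zero.

## 4 Simplified analysis of CS++ without predictions

We prove the following theorem, which is Theorem 4.1 of [8].

**Theorem 4.1.** *For every $B\ge\log n$, CountSketch++ with space $B$ on a Zipfian stream satisfies*

$$\mathbb E[\textit{Weighted Error}]=\mathcal O\left(\frac{N}{\log^2 n}\cdot\frac{\log B}{B}\right).$$

Appendix A contains the proof, which uses no earlier result about sketches.

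The proof also repairs a step in [8, Appendix A, Case 1]. There, the probability of answering zero on a heavy element is bounded by $1/\log^{100}n$, regardless of its frequency. This contributes a term $A^2/\log^{100}n$, which is then absorbed into $\mathcal O(A^2\log B/B)$. The absorption requires $B/\log B=\mathcal O(\log^{100}n)$. We bound the same probability by $(\tau/f_i)^2$, which cancels the cost $f_i^2$ of the mistake for every $B$.

With space $B\ge\log n$ and a perfect oracle, learned CS++ has expected weighted error $\mathcal O(N/(B\log^2n))$ [2, Theorem 3.1]. As observed in [8], slightly more space gives the same guarantee without the oracle.

**Corollary 4.2.** *For every $B\ge\log n$, CountSketch++ with space $\Theta(B\log B)$ and no predictions on a Zipfian stream satisfies*

$$\mathbb E[\textit{Weighted Error}]=\mathcal O\left(\frac{N}{\log^2 n}\cdot\frac1B\right).$$

## 5 Conclusion

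The error bound for CS++ follows from a second-moment estimate for a single row, once the frequencies are truncated at the deviation being tested. The proof uses Zipf's law only through the inequalities $0\le f_i\le A/i$. The explicit bound (6) below therefore holds for every stream dominated by a Zipfian one, provided the threshold is set using that value of $A$.

## References

[1] A. Aamand, J. Y. Chen, S. Gollapudi, S. Silwal, and H. Wu. Learning-augmented frequent directions. In *ICLR*, 2025. arXiv:2503.00937.

[2] A. Aamand, J. Y. Chen, H. L. Nguyen, S. Silwal, and A. Vakilian. Improved frequency estimation algorithms with and without predictions. In *NeurIPS*, 2023. arXiv:2312.07535.

[3] A. Aamand, P. Indyk, and A. Vakilian. (Learned) frequency estimation algorithms under Zipfian distribution. arXiv:1908.05198, 2019.

[4] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. In *ICALP*, pages 693–703, 2002.

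[5] R. Durrett. *Probability: Theory and Examples*. Cambridge University Press, 5th edition, 2019.

[6] C.-Y. Hsu, P. Indyk, D. Katabi, and A. Vakilian. Learning-based frequency estimation algorithms. In *ICLR*, 2019.

[7] K. G. Larsen, R. Pagh, and J. Tětek. CountSketches, feature hashing and the median of three. In *ICML*, 2021. arXiv:2102.02193.

[8] L. Schmierer and I.-O. Bercea. The heavy hitter oracle: Enhancing frequency estimation in skewed data streams. arXiv:2611.39793, 2026.

## A Simplified analysis of CountSketch++ without predictions

**Theorem 4.1 (restated).** *For every $B\ge\log n$, CountSketch++ with space $B$ on a Zipfian stream has expected weighted error $\mathcal O\big(\frac{N}{\log^2 n}\cdot\frac{\log B}{B}\big)$.*

**Proof intuition.** Answering zero costs element $i$ at most $\min(f_i,2\tau)^2$ in expectation, and these costs sum to $\mathcal O(A\tau)$. Answering from the big table costs $\mathcal O(A/W)$ per unit of frequency, and the filter lets through an expected total frequency of $\mathcal O(A\log B)$.

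We use one integral. For $a,b>0$, splitting at $x=b/a$ gives

$$\int_0^\infty\min(a,b/x)^2\,dx=2ab. \tag{2}$$

The integrand is nonincreasing, so for every $t>0$,

$$\sum_{j\in[n]}\min(f_j,t)^2\le\int_0^\infty\min(t,A/x)^2\,dx=2At. \tag{3}$$

**Lemma A.1.** *Let $Y$ be the estimate of $f_i$ from a $3\times m$ table. For every $t>0$,*

$$\Pr\big[|Y-f_i|\ge t\big]\le\Big(\frac{4A}{mt}\Big)^2 .$$

**Proof.** One row has error $X=\sum_{j\ne i}[h(j)=h(i)]\,s(i)s(j)f_j$. Let $X'$ be the part of this sum with $f_j\le t$. The signs are pairwise independent and independent of $h$, so the cross terms of $\mathbb E[X'^2]$ vanish and $\mathbb E[X'^2]\le\sum_{j:f_j\le t}f_j^2/m$.

If $|X|\ge t$, then either some $j\ne i$ with $f_j>t$ has $h(j)=h(i)$, or $|X'|\ge t$. By a union bound, Chebyshev's inequality and (3),

$$\Pr\big[|X|\ge t\big]\le\sum_{j:f_j>t}\frac1m+\sum_{j:f_j\le t}\frac{f_j^2}{mt^2}=\frac1{mt^2}\sum_j\min(f_j,t)^2\le\frac{2A}{mt}.$$

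The event $|Y-f_i|\ge t$ requires two of the three independent rows to err by at least $t$. Its probability is thus at most $3\big(\frac{2A}{mt}\big)^2\le\big(\frac{4A}{mt}\big)^2$. $\square$

**Proof of Theorem 4.1.** For the big table, integrating Lemma A.1 with (2) gives

$$\mathbb E|Y_i-f_i|\le\int_0^\infty\min\Big(1,\frac{4A}{Wt}\Big)^2dt=\frac{8A}{W}. \tag{4}$$

For the filter, $|\tilde f_i-f_i|\ge t$ requires at least $T/2$ of the small tables to err by at least $t$. They do so independently, each with probability at most $q=\min\big(1,\frac{4A}{wt}\big)^2$. A union bound over sets of tables gives

$$\Pr\big[|\tilde f_i-f_i|\ge t\big]\le2^Tq^{T/2}\le\Big(\frac{8A}{wt}\Big)^T. \tag{5}$$

Since the big table is independent of the filter,

$$N\cdot\mathbb E[\textit{Weighted Error}]=\underbrace{\sum_i f_i^2\Pr[\tilde f_i<\tau]}_{E_F}+\underbrace{\sum_i f_i\Pr[\tilde f_i\ge\tau]\;\mathbb E|Y_i-f_i|}_{E_S}.$$

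**Answering zero.** We claim that $f_i^2\Pr[\tilde f_i<\tau]\le\min(f_i,2\tau)^2$. This is immediate if $f_i\le2\tau$. Otherwise, $\tilde f_i<\tau$ forces a deviation of at least $f_i/2$. By (5), $C\ge16$ and $T\ge2$,

$$\Pr[\tilde f_i<\tau]\le\Big(\frac{16A}{wf_i}\Big)^T\le\Big(\frac{\tau}{f_i}\Big)^T\le\Big(\frac{\tau}{f_i}\Big)^2 .$$

This proves the claim, and (3) yields $E_F\le4A\tau=4CA^2/w$.

**Answering from the big table.** If $i>w$, then $f_i\le A/w\le\tau/2$, so $\tilde f_i\ge\tau$ forces a deviation of at least $\tau/2$. By (5) and (1), this has probability at most $(16/C)^T\le1/\log n$. For $i\le w$ we bound the probability by $1$. Using (4) and $H_n\le2\log n$,

$$E_S\le\frac{8A}{W}\Big(AH_w+\frac{AH_n}{\log n}\Big)\le\frac{8A^2(3+\ln w)}{W}.$$

Adding the two parts, we obtain for any widths $w,W\ge1$ and threshold $\tau=CA/w$,

$$\mathbb E[\textit{Weighted Error}]\le\frac{A^2}{N}\left(\frac{4C}{w}+\frac{8(3+\ln w)}{W}\right). \tag{6}$$

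In CS++ we have $B/(12T)\le w\le B$ and $W\ge B/12$, so the expression in parentheses is $\mathcal O((T+\log B)/B)$. The assumption $B\ge\log n$ gives $T=\mathcal O(\log B)$. Since $A^2/N=\Theta(N/\log^2n)$, the theorem follows. $\square$

## B Matching learned CountSketch++ without predictions

**Corollary 4.2 (restated).** *For every $B\ge\log n$, CountSketch++ with space $\Theta(B\log B)$ and no predictions on a Zipfian stream has expected weighted error $\mathcal O\big(\frac{N}{\log^2n}\cdot\frac1B\big)$.*

**Proof.** Apply Theorem 4.1 with space $B'=\Theta(B\log B)$, for which $(\log B')/B'=\mathcal O(1/B)$. $\square$

The parameters listed in [8, Appendix B] are covered as well. With $w=\Theta(B)$, $W=\Theta(B\log B)$ and $\tau=CA/w$, the space is $3Tw+3W=\mathcal O(B\log B)$, and (6) gives the same error bound.
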